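# Lower bounds on computing and tuning the quantum estimate in image restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the restoration of black-and-white images by the ground state of the transverse-field Ising ferromagnet on the square lattice. The coupling $\beta_m$ and the strength $h$ of the data field are uniform, with any fixed ratio $3<h/\beta_m<4$. We prove two worst-case lower bounds. First, it is #P-hard to decide whether infinitely slow quantum annealing returns an almost black or an almost white picture, although some maximum a posteriori picture can be found in polynomial time. Second, there are $N$-pixel pictures whose restoration switches between almost black and almost white $\exp(cN^{1/6})$ times as the transverse field runs through stretched-exponentially small values. When the joint law of original and corrupted pictures is arbitrary, tuning the transverse field requires $\Omega(N^{1/6})$ training pairs, whereas $O(\log N)$ suffice for the thermal estimate.

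## I. Introduction

Bayesian restoration of a binary image leads to an Ising ferromagnet whose local fields are the observed pixels. A ground state gives the maximum a posteriori (MAP) estimate [1], and the signs of the thermal magnetizations give the maximum posterior marginal (MPM) estimate [2]. Inoue [3] used a transverse field $\Gamma$ in place of temperature. The signs of the ground-state magnetizations define his quantum MPM estimate. Its limit as $\Gamma\to0$, reached by slow quantum annealing [4], is his quantum MAP estimate.

Inoue showed that these estimates cannot beat the Bayes-optimal one. He argued instead that quantum fluctuation tolerates poorly chosen hyper-parameters, and he proposed a fast mean-field approximation. Later studies found nearly optimal decoding performance [5] and a mild dependence on $\Gamma$ near the optimum [6]. These conclusions rest on mean-field calculations and numerical experiments. We ask whether fast computation and easy tuning can be guaranteed for every picture.

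Known results leave this open. A MAP picture is a minimum cut [7]. Approximating the classical partition function with fields of both signs is equivalent to approximately counting bipartite independent sets [8]. Without longitudinal fields, the quantum ferromagnet can be simulated in polynomial time [9]. Hardness theorems for quantum ground states, including those at exponential precision, use individually chosen interactions that need not be ferromagnetic [10,11]. Quantum annealing is known to weight degenerate ground states unequally [12] and to meet avoided crossings at small $\Gamma$ [13]. Knysh found $O(\log N)$ bottlenecks in a Hopfield model [14]. Classical minimum cuts can change superpolynomially often with a parameter, but in networks with specially chosen capacities [15].

Here the lattice is planar, all couplings are equal, and the only freedom is the sign of each observed pixel. We show that both guarantees nevertheless fail at zero temperature when $3<h/\beta_m<4$. Our pictures are specially constructed, so the results do not contradict the noise-averaged curves of [3].

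Section II states the results. Section III shows how a binary picture can encode a planar ferromagnet with a prescribed hierarchy of energy scales. Sections IV and V apply this to computation and to tuning. Section VI gives the upper bounds for the thermal estimate.

## II. Basic idea and formulation

Let $\tau_i=\pm1$ be a picture on a square box of $N$ pixels with free boundary. The Hamiltonian of [3] is
$$
H=-\beta_m\sum_{\langle ij\rangle}\sigma_i^z\sigma_j^z-h\sum_i\tau_i\sigma_i^z-\Gamma\sum_i\sigma_i^x . \tag{1}
$$
For $\Gamma>0$ its ground state is unique, and the estimate of pixel $i$ is $\operatorname{sgn}\langle\sigma_i^z\rangle_\Gamma$. The limits $\langle\sigma_i^z\rangle_{0+}$ exist by analytic perturbation theory and define the quantum MAP estimate.

We use units with $\beta_m=1$ until Sec. VI, and fix $h\in(3,4)$ and $\eta\in(0,1/2)$. Constants may depend on $h$ and $\eta$. We call the restoration **black** if $\langle\sigma_i^z\rangle\ge1-\eta$ on at least $(1-\eta)N$ pixels, and **white** if the same holds for $-\sigma_i^z$.

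**Theorem 1.** *Given a binary picture whose quantum MAP restoration is promised to be black or white, it is #P-hard, under polynomial-time Turing reductions, to decide which.*

It is therefore #P-hard even to output a picture that agrees with the quantum MAP estimate on more than $(1/2+\eta)N$ pixels.

**Theorem 2.** *For every large $n$ there are binary pictures $\tau^1,\dots,\tau^n$ of a common size $N=O(n^6)$ with the following properties.*

- *Every assignment of black or white to the $n$ pictures is produced by a single value of $\Gamma$.*
- *The restoration of $\tau^n$ switches between black and white at least $2^{n-1}$ times as $\Gamma$ varies.*

*All values of $\Gamma$ used lie below $e^{-n^2}$.*

The idea is that a patch of fine checkerboard has two MAP restorations, one black and one white. At small $\Gamma$ it acts as one spin. Its area sets its tunneling amplitude, and its distance from another patch sets their coupling. A reflection symmetry cancels the bias that would otherwise overwhelm both.

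## III. The effective spin model

A *design* consists of an integer $m\ge1$, a finite set $Q\subset\mathbb Z^2$, and integers $\alpha_x,\alpha'_x,\nu_x\in[0,m]$ for each $x\in Q$. Some sites are *frozen*, meaning that $Z_x$ is a prescribed number $\pm1$. The others carry Pauli operators $X_x,Z_x$. We require a unique rightmost site $*$, which is not frozen and has $\nu_*=m$.

The order $j(xy)$ of a nearest-neighbor bond is $\alpha_x+\alpha_y$ if the bond is horizontal and $\alpha'_x+\alpha'_y$ if it is vertical. Put $\varepsilon=\Gamma^{128}$ and
$$
H_Q=-\sum_{\langle xy\rangle}K_{j(xy)}Z_xZ_y-\sum_{x\ \rm not\ frozen}\Delta_xX_x . \tag{2}
$$

**Lemma.** *Suppose $Q$ fits in a square of side $n_Q$. In time polynomial in $mn_Q$ one can construct a picture whose side is $O(mn_Q)$ and depends only on $m,n_Q,\eta$. There are coefficients $K_j,\Delta_x$, continuous in $\Gamma$, such that the following hold for $0<\Gamma\le B^{-2}$, where $B=N^{Cm}$.*

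*(a) Apart from $h,\Gamma,m$, the coefficient $K_j$ depends only on $j$, and $\Delta_x$ only on $(\alpha_x,\alpha_x',\nu_x)$. They vanish for $j\ge m$ and $\nu_x=m$, respectively. Otherwise*
$$
\Big|\frac{K_j}{\kappa_j\varepsilon^{j}}-1\Big|\le B\Gamma,\qquad
\Big|\frac{\Delta_x}{\delta_x\varepsilon^{\nu_x}}-1\Big|\le B\Gamma ,
$$
*with $\kappa_j,\delta_x\in[B^{-1},B]$ independent of $\Gamma$. If $j=\nu_x$, then $\kappa_j/\delta_x\le2^{-m}$.*

*(b) Let $E_\pm$ be the lowest energy of $H_Q$ with $Z_*=\pm1$. The restoration is black if $E_--E_+\ge\varepsilon^{m-1}$, and white if $E_+-E_-\ge\varepsilon^{m-1}$.*

The rest of this section proves the lemma.

### The MAP pictures

Call a pixel *unstable* if it has four neighbors, all with the opposite value of $\tau$. At $\Gamma=0$, reversing a set $S$ of pixels in the configuration $\sigma=\tau$ changes the energy by
$$
2\sum_{i\in S}\Big(h+\sum_{j\sim i,\ j\notin S}\tau_i\tau_j\Big). \tag{3}
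$$
A bracket equals $h-4<0$ if $i$ is unstable and has no neighbor in $S$. Otherwise it is at least $h-3>0$. Thus the minimizers $S$ are exactly the maximum independent sets of unstable pixels. The gap above them is at least $g=2\min(4-h,h-3)$.

Identify the pixel $(i,k)$ with the square $[i,i+1]\times[k,k+1]$. The *background* is the pattern $\tau=(-1)^{\lfloor i/2\rfloor+\lfloor k/2\rfloor}$ of $2\times2$ blocks. Let $R(p,q)=[-p,p]\times[-q,q]$. A *patch* is a union of such rectangles with $p\equiv q\equiv2\pmod4$, translated to a common center in $(4\mathbb Z)^2$. On a patch we set $\tau=-(-1)^{i+k}$.

Both patterns are preserved by translations in $(4\mathbb Z)^2$ and by exchanging the coordinates. Both change sign under reflection in either axis of a patch.

No background pixel is unstable, since its block is intact. The boundary of a patch consists of segments of length four, with endpoint coordinates congruent to $2$ modulo $4$. Across a right-hand boundary in row $k$, the product of the two data values is $-(-1)^{k+\lfloor k/2\rfloor}$. The other sides follow by symmetry. Of the four patch pixels along a segment, the middle two are therefore unstable and the outer two are not. All interior pixels are unstable. Write $U$ for the set of unstable pixels of the patch.

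Tile $U$ by dominoes in the following order. Tile the two central columns of the interior horizontally, working outward. Tile the other interior columns vertically, again working outward. Finally add the middle pairs of the boundary segments. After the first domino, both pixels of each new domino have a neighbor in an earlier one.

A maximum independent set takes one pixel from each domino. By induction along this order, it is one of the two parity classes of $U$. The patch thus has exactly two MAP states, in which $\sigma$ is a constant $s=\pm1$ on $U$.

To *freeze* a patch, reverse $\tau$ at one of its four central pixels $p$. This removes $p$ and its neighbors from the unstable set. Adding $p$ to an independent subset of what remains gives an independent subset of $U$. Hence only one state survives, and $s$ equals the new value of $\tau_p$. Either sign is available.

### The picture

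Put
$$
w=1000m+2,\qquad D=40w-64,\qquad d_0=34w-64,\qquad r=2d_0+128m .
$$
For $x\neq*$, place at $Dx$ the patch $R(a,2)\cup R(b,6)\cup R(6,b)\cup R(2,a')$, where
$$
a=3w-64\alpha_x,\quad a'=3w-64\alpha'_x,\quad b=w+4\nu_x+12(\alpha_x+\alpha'_x),
$$
and freeze it if required. Its area is $32b+8(a+a')-144$, and $2(a+a')-16$ of its pixels lie outside $U_x$. Neighboring patches face each other with arms of width four across a gap of $d_{xy}$ pixels. The constants are chosen so that
$$
|U_x|=2d_0+128\nu_x,\qquad 2d_{xy}=2d_0+128\,j(xy). \tag{4}
$$

For $*$ use the patch $R(u,u)\cup R(u+2D,2)$, with its left tip where the left tip of an ordinary patch at $*$ would be. Enclose all patches in a square box of whole blocks, leaving a margin of at least $70w$. For a suitable $u=O(Dn_Q)$ we have $|U_*|\ge(1-\eta)N$ and $|U_*|>r$. Patches at nonadjacent sites of $Q$ are more than $70w$ apart in lattice distance.

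### Perturbation theory

We use the Schrieffer–Wolff effective Hamiltonian and its additivity [16]. Subtract the classical ground energy, and give each pixel its own transverse field $\gamma_i$. Let $P$ project onto the MAP states, and let $P(\gamma)$ be the spectral projection of $H(\gamma)$ inside the circle $|z|=g/2$. On the range of $P$ define
$$
G=PP(\gamma)P,\qquad F=G^{-1/2}PP(\gamma)H(\gamma)PG^{-1/2}.
$$
For complex $|\gamma_i|\le\rho=g/(16N)$, the resolvent series gives $\|P(\gamma)-P\|\le1/7$. Thus $F$ is analytic there, with $\|F\|\le1$. For $\gamma_i=\Gamma$, the isometry $P(\gamma)PG^{-1/2}=P+O(N\Gamma)$ maps the ground state of $F$ to that of $H$.

Consider a monomial in the Taylor series of $F_{ss'}$. Let $W$ be the set of pixels whose fields occur in it, and let $\overline W$ be $W$ together with its neighbors. Two rules apply.

- *Parity.* The exponent of $\gamma_i$ is odd exactly when the states $s,s'$ differ at $i$. This follows by conjugating with $\sigma_i^z$.
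- *Locality.* The set $W$ is connected, and the coefficient depends only on $\tau,s,s'$ in $\overline W$. To see this, set $\gamma=0$ outside $W$, so that the spins there are conserved. In each sector $H$ is a sum over the components of $W$, while $P$, $P(\gamma)$ and $G$ are tensor products. Hence $F$ is a sum over the components.

We now list the terms of degree less than $r$.

By parity and (4), an off-diagonal term flips just one patch $x\ne*$. Its set $W$ consists of $U_x$ and fewer than $64m$ further pixels, so it sees no other patch. These terms sum to $-\Gamma^{2d_0}\Delta_xX_x$, where $\Delta_x$ depends only on the shape of the patch.

A diagonal term has $|W|<r/2$, so $\overline W$ has diameter at most $d_0+64m<35w$. It meets at most two patches, and if it meets two they are adjacent. Let $f_W^{\mathcal S}$ be the sum of the diagonal terms of degree less than $r$ with support $W$, in the picture that retains only the patches in $\mathcal S$. By locality, the sum in the full picture is
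$$
f_W^\emptyset+\sum_x\big(f_W^x-f_W^\emptyset\big)+\sum_{\langle xy\rangle}\big(f_W^{xy}-f_W^x-f_W^y+f_W^\emptyset\big).
$$
Sum this over $W$ at $\gamma_i=\Gamma$. For an isolated unfrozen patch, reflection combined with reversal of all spins is a symmetry that exchanges its two states. The one-patch sums are therefore constants.

In a two-patch term, $\overline W$ reaches at most $64m$ pixels behind either tip. It sees only two arms of width four in the background. The sum is therefore a function of $s_x,s_y$ and $d_{xy}$ alone, whether or not the patches are frozen. Reflection in the common axis shows that it is even under $(s_x,s_y)\mapsto(-s_x,-s_y)$. It thus equals a constant minus $\Gamma^{2d_0}K_{j(xy)}s_xs_y$.

Cauchy's estimate for the remaining terms now gives
$$
F=\text{const}+\Gamma^{2d_0}(H_Q+\mathcal R),\qquad \|\mathcal R\|\le2\rho^{-r}\varepsilon^m . \tag{5}
$$

### The leading coefficients

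Let $l=|U_x|$. The lowest tunneling term flips each pixel of $U_x$ once. Its coefficient is
$$
\delta_x=\sum_{\text{orders of the flips}}\ \prod_{k=1}^{l-1}\frac1{E_k},
$$
where $E_k\ge g$ is the excitation energy after $k$ flips. Hence $\delta_x\le l!\,g^{-l}$. There are $((l/2)!)^2$ orders that first restore the reversed parity class and then reverse the other. For these, (3) gives $E_k=2(4-h)\min(k,l-k)$. They alone yield $\delta_x\ge2^{-l}$.

A term contributes to $K_j$ only if $\overline W$ meets both $U_x$ and $U_y$. This requires $|W|\ge d=d_{xy}$, with equality only for the two central rows across the gap. The lowest possible degree is therefore $2d$.

Number the pixels of one such row $1,\dots,d$, and let $n_k=1$ when pixel $k$ is reversed. The classical energy of the row is
$$
2h\sum_kn_k+2(1+\tau_1s_x)n_1+2(1+\tau_ds_y)n_d-4\sum_k\tau_k\tau_{k+1}n_kn_{k+1}.
$$
With transverse fields on the row, its ground energy is $-\lim_{T\to\infty}T^{-1}\log\langle0|e^{-TH}|0\rangle$, uniformly for small complex $\gamma$. In the coefficient of $\prod_k\gamma_k^2$, each pixel is reversed during one interval $I_k$ of imaginary time.

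The Mayer expansion of the logarithm retains connected spanning subgraphs of the row, and the only one is the whole row. Its bonds contribute $\prod_k(e^{4\tau_k\tau_{k+1}|I_k\cap I_{k+1}|}-1)$, which has sign $\tau_1\tau_d$. Extracting the coefficient of $s_xs_y$ gives a second factor $\tau_1\tau_d$. Adding the two rows, we obtain
$$
\kappa_j=2\int\omega(|I_1|)\,\omega(|I_d|)\prod_{k=1}^de^{-2h|I_k|}\prod_{k=1}^{d-1}\Big|e^{4\tau_k\tau_{k+1}|I_k\cap I_{k+1}|}-1\Big| , \tag{6}
$$
where $\omega(t)=e^{-2t}\sinh2t\le1/2$. The integral runs over all endpoints, with the left end of $I_1$ fixed at zero.

Restricting left ends to $[-1,0]$ and right ends to $[1,2]$ gives $\kappa_j\ge c^d$.

For an upper bound, note that each pixel lies in exactly one bond with $\tau_k\tau_{k+1}=1$. Such a bond contributes at most $e^{2|I_k|+2|I_{k+1}|}$, and the other bonds contribute at most $1$. Consecutive intervals must meet, so each relative position contributes $|I_k|+|I_{k+1}|\le e^{|I_k|+|I_{k+1}|-1}$. Thus
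$$
\kappa_j\le\tfrac12e^{1-d}(2h-4)^{-d}\le5^{-d}.
$$
If $j=\nu_x$, then $l=2d$ and $\kappa_j/\delta_x\le(4/5)^d\le2^{-m}$.

All retained Taylor coefficients are at most $\rho^{-r}=N^{O(m)}$. Together with (4), this proves (a) for large $C$.

Under the hypothesis of (b), the variational principle and (5) bound the weight of the unfavorable value of $Z_*$ by $2\|\mathcal R\|/\varepsilon^{m-1}\le B\varepsilon$. Every pixel of $U_*$ then has magnetization within $O(B\varepsilon+N\Gamma)$ of the favorable value. This is less than $\eta$ for large $C$. ∎

## IV. Counting by quantum annealing

We prove Theorem 1. A domain wall will make a virtual excursion along a chain, passing a collection of spins in uniform superposition. Its energy denominators will multiply to a classical Boltzmann weight.

### The counting problem

For a connected planar bipartite multigraph with vertex set $V$ and $q\ge1$ edges, put
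$$
A=2^{-|V|}\sum_{s\in\{\pm1\}^V}\ \prod_{\text{edges }ij}(3-s_i-s_j)^{-2}. \tag{7}
$$
We use the following case of a theorem of Kowalczyk and Cai [17]. For positive rationals $a\ne b$ with $ab\ne1$, computing the partition function with edge matrix $\left(\begin{smallmatrix}a&1\\1&b\end{smallmatrix}\right)$ is #P-hard on planar 3-regular multigraphs.

Subdivide every edge of such a graph, and sum over the new vertices in (7). The resulting edge matrix is $\left(\begin{smallmatrix}1&1/9\\1/9&1/25\end{smallmatrix}\right)^2$. It is positive and nonsingular, with unequal diagonal entries. Computing $A$ is therefore #P-hard.

The number $A\in(0,1)$ is a multiple of $2^{-|V|}225^{-q}$, and this spacing exceeds $4\cdot9^{-4q}$. By binary search, it suffices to decide whether $A>t$ for given multiples $t\in(0,1)$ of $9^{-4q}$. These can be chosen strictly between the possible values of $A$. Such use of a sign oracle is familiar from [18].

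The dual of our bipartite graph is Eulerian, so it has an Euler tour that does not cross itself. This gives a simple closed curve crossing every edge once, with the two color classes on opposite sides. Number the edges $1,\dots,q$ along the curve. Each color class then defines a noncrossing partition of $\{1,\dots,q\}$.

### The design

The positions of the sites below do not depend on their exponents, so we may define $n=|Q|$, $\mu=n^5$ and $m=4n^5$. Unless stated otherwise, $\alpha=\alpha'=\mu$. Setting $\alpha=m$ switches off the horizontal bonds of a site, and $\alpha'=m$ switches off its vertical bonds.

*The chain.* Put $p=4q+1$ and $\ell=5p+1$. The sites $(1,0),\dots,(\ell,0)$ have $\alpha=0$ and $\nu=2\mu+n^3$. Add a frozen $+$ at $(0,0)$ and a frozen $-$ at $(\ell+1,0)$, both with $\alpha=0$ and $\alpha'=m$. All other frozen sites have $\alpha=m$.

Divide the first $5p$ chain sites into blocks of five. In block $e$, the fourth site has $\alpha'=m$ and the others have $\alpha'=\mu+p+1-e$. Put a frozen $-$ above each of the first three sites. Put two *contacts* at $(5e,\pm1)$, on either side of the fifth. For $e>q$, both contacts are frozen to $+$.

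*The combs.* Each vertex of the graph becomes a connected set of sites with $\nu=2\mu+n$, lying above or below the chain according to its color. It contains the contact in block $e$ for each incident edge $e$. It also contains a vertical stem in each corresponding column $5e-1$, starting at distance one from the chain. A horizontal bar joins the ends of the stems at distance $4+2(e_{\max}-e_{\min})$, where $e_{\min},e_{\max}$ are the first and last incident edges. Since the partitions are noncrossing, different combs do not touch.

Behind each comb contact, at $(5e,\pm2)$, put a frozen $+$ with the same $\alpha'$ as the chain site $(5e,0)$. By Lemma (a), its field on the contact exactly cancels that of a chain spin equal to $-1$.

*The reference chains.* Expand $t$ in base nine as a sum of at most $32q$ terms $9^{-k}$, with $1\le k\le4q$. For each term take a copy of the chain with no combs. Freeze its contacts to $(+,-)$ in the first $k$ blocks and to $(+,+)$ in the rest. Then reverse every frozen spin of the copy. Stack all chains vertically, far enough apart that they do not touch.

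*The detector.* Give the last site of every chain $\alpha'=\mu+n^5$. In the coordinates of that chain, add the sites $(\ell,1),(\ell+1,1),(\ell+2,1)$. Join these branches by a vertical line in column $\ell+3$, and attach $*$ to its right. All these sites have $\nu=m$. At $(\ell,2)$ put a frozen site with $\alpha'=\mu+n^5$, equal to $+$ for the original chain and $-$ for the reference chains.

The design has size polynomial in $q$. We now fix it and let $\Gamma\to0$, so the remaining constants in this section may depend on the design. After division of $H_Q$ by $\varepsilon^{2\mu}$, its terms have the following orders.

| Term | Order |
|---|---|
| Bonds along a chain, all equal | $\varepsilon^{-2n^5}$ |
| Bonds inside a comb or the detector | $1$ |
| Side couplings $J_e$ of block $e$ | $\varepsilon^{p+1-e}$ |
| Tunneling in a comb | $\varepsilon^{n}$ |
| Tunneling $\Delta_k$ in a chain | $\varepsilon^{n^3}$ |
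| Coupling $J'$ to the detector | $\varepsilon^{n^5}$ |

### The ground state

First omit the detector and consider the original chain. Let $H_c\ge0$ be the Hamiltonian of the isolated combs with its ground energy subtracted, and let $\phi>0$ be its ground state. Each comb is symmetric under spin reversal. Hence $\phi$ tends to the uniform superposition $\phi_0$ of the $2^{|V|}$ configurations in which every comb is aligned.

The eigenvalue equation gives $\phi(s')\ge c\varepsilon^n\phi(s)$ when $s,s'$ differ at one site. Thus $\min\phi\ge c\varepsilon^{n^2}$. Summing over unordered pairs that differ at one site $x$, we have
$$
\langle f\phi,H_cf\phi\rangle=\sum_{\{s,s'\}}\Delta_x\,\phi(s)\phi(s')\,|f(s)-f(s')|^2 .
$$
The gap of $H_c$ is therefore at least $c\varepsilon^{3n^2}$.

Let $z^k$ be the chain configuration whose first $k$ spins are $+$ and whose other spins are $-$. It has one broken bond. By the cancellation above, $z^0$ exerts no field on the combs. Relative to $z^0$, the configuration $z^k$ with $k\ge1$ has energy
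$$
V_k=2J_{e(k)}\big(v_k+o(1)\big).
$$
Here $e(k)$ is the block containing $k$, and earlier blocks contribute only to the error. Along a block with contacts $s_i,s_j$, the values of $v_k$ are
$$
1,\quad2,\quad3,\quad3,\quad3-s_i-s_j . \tag{8}
$$
For the last site we set $e(\ell)=p$ and have $v_\ell=1$. Every configuration other than $z^0,\dots,z^\ell$ has at least three broken bonds, and so has energy at least $c\varepsilon^{-2n^5}$.

Chain tunneling is much smaller than $\varepsilon^{3n^2}$. The coupled system of chain and combs therefore keeps a gap of at least $c\varepsilon^{3n^2}$, and its ground energy satisfies $-C\varepsilon^{n^3}\le E\le0$. Let $\psi_k$ be the component of its ground state at $z^k$, regarded as a vector in the space of the combs. Then $\psi_0\to\phi_0$.

The eigenvalue equation bounds the components at all other chain configurations by $O(\varepsilon^{2n^5})$. For $k\ge1$ it gives
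$$
\psi_k=R_k(\Delta_k\psi_{k-1}+\Delta_{k+1}\psi_{k+1})+O(\varepsilon^{n^5}),\qquad R_k=(H_c+V_k-E)^{-1}, \tag{9}
$$
where the term in $\psi_{k+1}$ is absent for $k=\ell$. Since $\|R_k\|=O(1/J_{e(k)})$, downward induction gives $\|\psi_k\|\le o(1)\|\psi_{k-1}\|+O(\varepsilon^{n^5})$. The term in $\psi_{k+1}$ is thus negligible.

On aligned configurations $H_c$ acts with norm $O(\varepsilon^n)=o(J_{e(k)})$. Consequently $2J_{e(k)}R_k\chi\to v_k^{-1}\chi$ for every vector $\chi$ supported on them. Upward induction in (9) now yields
$$
\psi_k=\prod_{i\le k}\frac{\Delta_i}{2J_{e(i)}}\ \Big(\prod_{i\le k}v_i^{-1}\,\phi_0+o(1)\Big).
$$
The prefactor is at least $c\varepsilon^{n^4}$, so it absorbs the additive error in (9). By (7) and (8), the last spin equals $+$ with probability
$$
\Theta\,(A+o(1)),\qquad \Theta=18^{-2p}\prod_{i\le\ell}\Big(\frac{\Delta_i}{2J_{e(i)}}\Big)^2\ge c\varepsilon^{2n^4}.
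$$
The same calculation applies to the reference chain for a term $9^{-k}$. Its last spin equals $-$ with probability $\Theta(9^{-k}+o(1))$. By Lemma (a), the factor $\Theta$ is identical for all chains.

Now restore the detector. Its spins are conserved, and at lowest energy they all equal $Z_*$. Its interaction is $-J'Z_*(Z_\ell+1)$ with the original chain and $-J'Z_*(Z_\ell-1)$ with each reference chain. First-order perturbation theory gives
$$
\varepsilon^{-2\mu}(E_--E_+)=4J'\Theta\,(A-t+o(1))+O(J'^2\varepsilon^{-3n^2}).
$$
The first term has magnitude at least $c\varepsilon^{n^5+2n^4}$. It dominates both the error and $\varepsilon^{m-1-2\mu}=\varepsilon^{2n^5-1}$. By Lemma (b), for all small $\Gamma$ the restoration is black if $A>t$ and white if $A<t$. The same holds in the limit, which proves Theorem 1. ∎

## V. Dependence on the transverse field

We prove Theorem 2 by composing maps that fold an interval, as in depth lower bounds for neural networks [19]. A fold needs a signal and its negative, and ferromagnetic bonds do not reverse signs. We therefore keep opposite copies of the signal on opposite sides of a ring.

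### The design

For $k=0,\dots,n$, let ring $k$ be the boundary of the square $[-n-2k,\,n+2k]^2$. The midpoints of two opposite sides are its *entrances*, and the other two midpoints are its *exits*. The entrances lie on the horizontal axis for even $k$ and on the vertical axis for odd $k$. Join each exit to the nearest entrance of the next ring through the one site between them. Put frozen spins $\pm1$ at $(\pm1,0)$, and join them along the axis to the entrances of ring $0$.

The *depth* of a site is its graph distance from the frozen spins. Every bond joins consecutive depths, each depth contains at most four sites, and the largest depth is $T=O(n^2)$. An exit has two predecessors, and every other unfrozen site has one.

Call the predecessor of an exit *fast* if its arc runs counterclockwise from the entrance, and *slow* otherwise. Let $t_k$ be the depth just before these sites on ring $k$.

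Take $m=20T+20$. At depth $t$, set $\alpha=\alpha'=10t$, except that fast sites have $\alpha=\alpha'=10t+1$. For $t\ge1$ set
$$
\nu=10(2t-1)+\begin{cases}0&t\le t_0,\\5&\text{at fast sites},\\2&\text{at exits},\\1&\text{otherwise}.\end{cases}
$$
Let $H^{(t)}$ be the part of (2) on depths at most $t$, and let $\langle\cdot\rangle_t$ denote its ground-state expectation.

Follow the path that starts at the frozen $+$ and always takes the counterclockwise arc. Let $v_k(\Gamma)=\langle Z_x\rangle_{t_k}$, where $x$ is the site of this path at depth $t_k$.

To define $\tau^k$, keep the depths up to $t_k$ and attach $*$ to $x$ on the outside of the ring, with $\alpha_*=\alpha'_*=10(t_k+1)$. Rotate the design so that $*$ is rightmost. Apply the lemma with the same $m$ and the same $n_Q=O(n)$ for all $k$. Then $N=O(n^6)$, and all the pictures share the coefficients in (2).

### Propagation of the signal

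Throughout we assume $\Gamma\le B^{-2}$, so $B\le\varepsilon^{-1/256}$. Each coefficient $K_j$, $\Delta_x$ and each ratio $K_j/\Delta_x$ is then within a factor $\varepsilon^{-0.01}$ of its nominal power of $\varepsilon$.

Put $\lambda_t=\varepsilon^{10(2t-1)}$. We claim that $H^{(t)}$ has a unique ground state with gap at least $\lambda_t\varepsilon^6$, and that at depth $t$
$$
\langle Z_x\rangle_t=\varphi\Big(\sum_{y\to x}\frac{K_{j(xy)}}{\Delta_x}\langle Z_y\rangle_{t-1}\Big)+O(\varepsilon^6),\qquad \varphi(u)=\frac u{\sqrt{1+u^2}} . \tag{10}
$$
The sum is over the predecessors of $x$, and the implied constant is absolute.

For $t=1$ the spins are independent and the claim is immediate. The terms added at depth $t+1$ have total norm at most $\lambda_{t+1}\varepsilon^{-1}$. Projected onto the ground state of $H^{(t)}$, they describe independent spins with the magnetizations in (10) and a gap of at least $2\lambda_{t+1}\varepsilon^{5.01}$. The higher-order correction has norm
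$$
O\big(\lambda_{t+1}^2\varepsilon^{-2}/(\lambda_t\varepsilon^6)\big)=O(\lambda_{t+1}\varepsilon^{12}).
$$
This proves the induction step. In particular, each $v_k$ is continuous in $\Gamma$.

The Hamiltonian $H^{(t_k)}$ is invariant under a half-turn combined with spin reversal. It is also invariant under exchange of the two unfinished arcs leaving an entrance. The two arcs approaching the next exit on our path therefore carry exactly $v_k$ and $-v_k$.

By (10), and up to the factors just described, the fast site has magnetization $\varphi(\varepsilon^{-4}v_k)$ and the slow site has $-\varphi(\varepsilon^{-1}v_k)$. The exit weights them by $\varepsilon^{-1}$ and $\varepsilon^{-2}$, respectively.

If $\varepsilon^3/2\le v_k\le2\varepsilon^3$, the fast contribution to the argument of $\varphi$ at the exit is at least $\varepsilon^{-0.99}/2$. The slow contribution has magnitude at most $3\varepsilon^{-0.02}$. If instead $v_k\ge\varepsilon/2$, the slow contribution is at most $-\varepsilon^{-1.98}/4$, while the fast one is at most $\varepsilon^{-1.01}$.

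The later sites up to depth $t_{k+1}$ preserve the conditions $\langle Z\rangle\ge1/2$ and $\langle Z\rangle\le-1/2$. Hence
$$
\tfrac12\varepsilon^3\le v_k\le2\varepsilon^3\ \Longrightarrow\ v_{k+1}\ge\tfrac12,
\qquad
v_k\ge\tfrac12\varepsilon\ \Longrightarrow\ v_{k+1}\le-\tfrac12 , \tag{11}
$$
and the same holds with the signs of $v_k$ and $v_{k+1}$ reversed.

### Folding

Call a closed interval of $\Gamma$ *$k$-good* if $v_k\ge1/2$ at one end and $v_k\le-1/2$ at the other.

Let $c_0$ be the product of the ratios $\kappa_j/\delta_x$ along our path up to depth $t_0$. Since $t_0\ge n$, Lemma (a) gives $0<c_0\le2^{-mn}$. Consider the interval
$$
c_0\le\varepsilon\le c_0^{1/3}.
$$
On it, $\Gamma\le2^{-mn/384}$. For large $n$ this is below both $B^{-2}$ and $e^{-n^2}$.

The first $t_0$ steps of (10) are contractions, so their additive errors total $O(\varepsilon^6)=O(c_0^2)$. Their relative errors total $O(t_0B\Gamma+t_04^{-m})=o(1)$. Thus $c_0/2\le v_0\le2c_0$ throughout the interval. Applying (11) at its two ends shows that it is $1$-good.

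Given a $k$-good interval with $k<n$, start at its positive end and stop at the first point where $v_k=\varepsilon^3$. By (11), this subinterval is $(k+1)$-good, and $v_k\ge\varepsilon^3$ throughout it. Starting at the other end gives a disjoint $(k+1)$-good subinterval on which $v_k\le-\varepsilon^3$.

There are therefore $2^{n-1}$ disjoint $n$-good intervals. For every $y\in\{\pm1\}^n$, one of their endpoints satisfies $y_kv_k\ge\varepsilon^3$ for all $k=1,\dots,n$.

Finally, let $K$ be the coupling to $*$ in the design of $\tau^k$. The perturbation estimate above gives
$$
E_--E_+=2Kv_k+O(\lambda_{t_k+1}\varepsilon^{12}).
$$
When $|v_k|\ge\varepsilon^3$, this has the sign of $v_k$ and magnitude at least $\lambda_{t_k+1}\varepsilon^4\ge\varepsilon^{m-1}$. Lemma (b) proves Theorem 2. ∎

### Estimation from training pictures

We use the model of parameter tuning in [20]. A rule receives $M$ independent pairs $(\xi,\tau)$ of original and corrupted pictures from an unknown joint law, and then chooses the hyper-parameters. Its score is the expected overlap $N^{-1}\sum_i\xi_i\operatorname{sgn}\langle\sigma_i^z\rangle$ on a fresh pair.

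**Corollary.** *For the sizes $N$ in Theorem 2, every $M$ and every rule, there is a joint law under which the best $\Gamma$ has overlap at least $1-2\eta$, while the rule has expected overlap at most $M/n=O(MN^{-1/6})$.*

*Proof.* Draw $y$ uniformly from $\{\pm1\}^n$. Given $y$, let the pair consist of $\xi\equiv y_k$ and $\tau=\tau^k$, with $k$ uniform. Theorem 2 supplies the required $\Gamma$.

The fresh index has appeared in training with probability at most $M/n$. Otherwise $y_k$ is independent of the restoration, and the mean overlap is zero. The bound holds on average over $y$, so it holds for some $y$. ∎

## VI. Summary and Discussion

We have shown that, for $3<h/\beta_m<4$, the zero-temperature quantum estimate is hard to compute and hard to tune in the worst case. The thermal estimate behaves differently in both respects.

As the temperature tends to zero, the classical Gibbs measure becomes uniform on the MAP pictures. This measure can be sampled approximately in polynomial time with an NP oracle [21]. So can the Gibbs measure for fixed rational $e^{2\beta_m}$ and $e^{2h}$. The thermal version of the problem in Theorem 1 is therefore in promise-$\mathrm{BPP}^{\mathrm{NP}}$. By Toda's theorem [22], the quantum version is not, unless the polynomial hierarchy collapses. Under that assumption, no polynomial-time mean-field or Monte Carlo method approximates the quantum MAP estimate on all pictures, even with an NP oracle.

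For tuning, the sign of a thermal magnetization is the sign of
$$
\sum_\sigma\sigma_i\exp\Big(\beta_m\sum_{\langle jk\rangle}\sigma_j\sigma_k+h\sum_j\tau_j\sigma_j\Big).
$$
At a fixed ratio $h/\beta_m$, this is a sum of $O(N^2)$ distinct exponentials in $\beta_m$. Each pixel thus changes sign only $O(N^2)$ times as the temperature varies.

Up to a positive factor, the same expression is a polynomial of degree at most $3N$ in $e^{2\beta_m}$ and $e^{2h}$. A family of $k$ real polynomials of degree at most $d$ in two variables has $O((kd)^2)$ sign patterns [23]. Hence $M$ pictures have only $O(M^2N^4)$ joint restorations. By symmetrization and the maximal inequality for a finite family, maximizing the training overlap loses $O(\sqrt{\log(MN)/M})$ in expectation against the best thermal hyper-parameters. Thus $O(\log N)$ pairs suffice for any fixed accuracy, compared with $\Omega(N^{1/6})$ in the Corollary.

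Our constructions use exact symmetries of the observed picture and very small transverse fields. They give no lower bound for typical outputs of a memoryless channel, and they do not cover the ratio $h/\beta_m=2$ of the simulations in [3]. They show that a general guarantee of fast computation or easy tuning must use some further assumption, such as random noise, positive temperature or a restricted range of hyper-parameters. We have not settled whether Theorem 2 persists for $\Gamma/\beta_m$ bounded away from zero.
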